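\documentclass[11pt]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\jobs}{\mathcal{J}}
\newcommand{\tct}[1]{\varSigma(#1)}
\newcommand{\overlap}[2]{\textup{\texttt{ovlp}}_{#1}(#2)}
\newcommand{\LP}{\textup{LP}}

\begin{document}

\title{\textbf{A Short Proof of Synchronization in\\ Shared Processor Scheduling of Multiprocessor Jobs}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider weighted divisible jobs, each of which runs on its own private processor and may simultaneously use any number of $m$ shared processors. All processors have the same speed, the shared ones may differ in cost, and the objective is to maximize the total weighted overlap. Dereniowski and Kubiak proved that some optimal schedule is \emph{synchronized}: the jobs that use shared processors do so one after another, on non-increasing numbers of the cheapest processors, and each of them finishes on all its processors at once. We give a short, self-contained proof of this theorem in its full generality. The proof relaxes the problem to a linear program with one equation per job, counts the positive variables in a basic solution, and makes one exchange between two consecutive jobs.
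\end{abstract}

\section{Introduction}

A company can finish an order sooner by handing part of it to subcontractors while it continues to work on the rest. Its own capacity is a \emph{private} processor. The subcontractors, who charge for their time and also serve other companies, are \emph{shared} processors. The gain comes from \emph{overlap}, that is, from work done on shared processors while the private one is running. A job may use only one shared processor in the \emph{single processor} (\emph{SP}) mode, and any number of them at once in the \emph{multiprocessor} (\emph{MP}) mode.

For example, a job of length $20$ that holds three shared processors in the interval $(0,5)$ finishes on them and on its private processor at time $5$. A second job, of length $14$, can then hold two of them in $(5,8)$ and finish everywhere at time $8$. Schedules of this staircase shape are called \emph{synchronized}. Dereniowski and Kubiak~\cite{DK18} proved that in the \emph{MP} mode one of them is always optimal. This is not obvious, because letting a job stay longer on the shared processors delays all jobs behind it, and these may be more valuable. The purpose of this paper is to prove the theorem without tracking such delays.

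\subsection{Related Work}

Synchronization was first established for equal weights and one shared processor, by Vairaktarakis and Aydinliyim~\cite{VA07} without preemption and by Hezarkhani and Kubiak~\cite{HK15} with preemption. Dereniowski and Kubiak~\cite{DK16} extended it to arbitrary weights in the \emph{SP} mode, using transformations that pull or push a suffix of the schedule. They applied it in~\cite{DK17} to design algorithms for one shared processor.

For the \emph{MP} mode, the only earlier proof known to us is the original one~\cite[Sections~4 and~6]{DK18}. It first brings a schedule to a normal form. It then propagates a small shift through all later job pieces, determines for which shifts this can be done, and computes the rate at which the objective changes. Two further transformations built on the shift remove split jobs and align completion times. The same paper gives a linear program for a fixed order of job completions, with variables indexed by a job, a processor and a time interval. That program serves to compute schedules and plays no part in the proof of synchronization.

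Three ingredients of our proof already appear in~\cite{DK18}: fixing a job order to make the problem linear, pricing work at the average cost of the cheapest processors, and arranging shared work in the order of private completion times. The last is a form of Jackson's earliest due date rule~\cite{J55}. The counting argument also has precedents. The closest is in divisible load scheduling, where Beaumont, Casanova, Legrand, Robert and Yang~\cite{BCLRY05} show that the workers of a star network finish simultaneously by counting the tight constraints at a vertex of a linear program; see also~\cite{BMRR06}. Comparing the number of positive variables with the number of equations is familiar from Leontief substitution systems~\cite{V68} and from the rounding method of Lenstra, Shmoys and Tardos~\cite{LST90}. Our contribution is a formulation of the shared processor problem in which a single count both excludes split jobs and aligns completion times.

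\subsection{Problem Formulation}

We use the model of~\cite{DK18}. An instance has a set $\jobs$ of $n$ jobs and $m\geq 1$ shared processors $\cM_1,\ldots,\cM_m$ with costs $c_1\leq\cdots\leq c_m$. Job $j$ has a processing time $p_j\geq 0$, a weight $w_j$ and a private processor $\cP_j$. The signs of weights and costs will not matter.

A \emph{feasible} schedule $\cS$ runs each job $j$ on $\cP_j$ in an interval $(0,C_j)$, and on the shared processors in finitely many open intervals, called \emph{pieces}, so that:
\begin{enumerate}[label={\normalfont(F\arabic*)}]
\item\label{F1} the pieces on any one shared processor are pairwise disjoint,
\item\label{F2} all pieces of $j$ lie in $(0,C_j)$,
\item\label{F3} the lengths of the pieces of $j$ add up to $p_j-C_j$.
\end{enumerate}
Pieces of one job on different processors may intersect. Let $\overlap{\cS}{j,\cM_l}$ be the total length of the pieces of $j$ on $\cM_l$. A feasible schedule is \emph{optimal} if it maximizes the \emph{total weighted overlap}
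\begin{equation}\label{eq:overlap}
\tct{\cS}=\sum_{j\in\jobs}\sum_{l=1}^m (w_j-c_l)\,\overlap{\cS}{j,\cM_l}.
\end{equation}

\subsection{Outline}

A feasible schedule is \emph{synchronized} if there are distinct jobs $j_1,\ldots,j_k$, where $k\geq 0$, integers $m\geq m_1\geq\cdots\geq m_k\geq 1$ and times $0=t_0\leq t_1\leq\cdots\leq t_k$ such that:
\begin{itemize}
\item for $i\in\{1,\ldots,k\}$, job $j_i$ runs in $(0,t_i)$ on $\cP_{j_i}$, in $(t_{i-1},t_i)$ on each of $\cM_1,\ldots,\cM_{m_i}$, and nowhere else,
\item every other job runs entirely on its private processor.
\end{itemize}
We prove the following.

\begin{theorem}[{Dereniowski and Kubiak~\cite[Theorem~1.1]{DK18}}]\label{thm:main}
Every instance has an optimal schedule that is synchronized.
\end{theorem}

Section~\ref{sec:LP} defines a linear program for each sequence of jobs and shows that the best of these programs bounds the total weighted overlap of every feasible schedule. Section~\ref{sec:structure} finds a synchronized schedule that attains the bound. In particular, the existence of an optimal schedule is proved along the way.

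\section{An LP Formulation}\label{sec:LP}

We say that work on the shared processors is done at \emph{width} $h$ if exactly $h$ of them are busy at the time. One unit of work at width $h$ takes time $1/h$, and on the $h$ cheapest processors it costs
\[\bar c_h=\frac{c_1+\cdots+c_h}{h}.\]

Let $A=(j_1,\ldots,j_k)$ be a sequence of distinct jobs, $0\leq k\leq n$. The program $\LP(A)$ has variables $x_{ih}\geq 0$ and $s_i\geq 0$ for $i\in\{1,\ldots,k\}$ and $h\in\{1,\ldots,m\}$:
\begin{equation}\label{eq:objective}
\textup{maximize}\quad f(x)=\sum_{i=1}^k\sum_{h=1}^m (w_{j_i}-\bar c_h)\,x_{ih}
\end{equation}
subject to
\begin{equation}\label{eq:constraint}
\sum_{h=1}^m x_{ih}+\sum_{r=1}^{i}\sum_{h=1}^m\frac{x_{rh}}{h}+s_i=p_{j_i},\qquad i\in\{1,\ldots,k\}.
\end{equation}
To read the program, imagine that the jobs of $A$ take turns on the shared processors and that $x_{ih}$ units of $j_i$ are done at width $h$. The first term of~\eqref{eq:constraint} is the shared work of $j_i$, the second is the time at which its turn ends, and the \emph{slack} $s_i$ is the work then left for its private processor.

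The feasible set is non-empty, since we may take $x=0$ and $s_i=p_{j_i}$. It is compact, since $x_{ih}$ and $s_i$ are at most $p_{j_i}$. Hence $\LP(A)$ has an optimal solution. For the empty sequence the optimal value is $0$.

\begin{lemma}\label{lem:bound}
For every feasible schedule $\cS$ there are a sequence $A$ and a feasible solution $(x,s)$ to $\LP(A)$ such that $\tct{\cS}\leq f(x)$.
\end{lemma}

\begin{proof}
Let $A=(j_1,\ldots,j_n)$ list all jobs so that $C_{j_1}\leq\cdots\leq C_{j_n}$, and let $q_i=p_{j_i}-C_{j_i}$ be the shared work of $j_i$. Let $B(t)$ be the total work done by the shared processors in $(0,t)$. The function $B$ is continuous and non-decreasing, $B(0)=0$, and $B(C_{j_i})\geq q_1+\cdots+q_i$ by~\ref{F2} and~\ref{F3}. So there is a first time $\tau_i\geq 0$ with $B(\tau_i)=q_1+\cdots+q_i$, and these times satisfy $0=\tau_0\leq\tau_1\leq\cdots\leq\tau_n$ and $\tau_i\leq C_{j_i}$.

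Let $x_{ih}$ be the amount of work that $\cS$ does at width $h$ in $(\tau_{i-1},\tau_i)$, \emph{regardless of the jobs to which this work belongs}. Then $x_{ih}/h$ is the time within this interval during which exactly $h$ shared processors are busy. Therefore
\[
\sum_{h=1}^m x_{ih}=B(\tau_i)-B(\tau_{i-1})=q_i
\qquad\text{and}\qquad
\sum_{r=1}^{i}\sum_{h=1}^m\frac{x_{rh}}{h}\leq\tau_i\leq C_{j_i}=p_{j_i}-q_i,
\]
so~\eqref{eq:constraint} holds with some $s_i\geq 0$.

All shared work is done by time $\tau_n$. Hence exactly $h$ shared processors are busy for a total time of $\sum_i x_{ih}/h$, and during that time their costs add up to at least $h\bar c_h$. By~\eqref{eq:overlap},
\[
\tct{\cS}\leq\sum_{i=1}^n w_{j_i}q_i-\sum_{h=1}^m\bar c_h\sum_{i=1}^n x_{ih}=f(x).\qedhere
\]
\end{proof}

\section{Structure of Optimal Schedules}\label{sec:structure}

Let $f^*$ be the largest optimal value of the finitely many programs $\LP(A)$. Throughout this section, $A=(j_1,\ldots,j_k)$ is a \emph{shortest} sequence whose program has optimal value $f^*$.

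\subsection{Splits and Slacks}

We need one textbook property of basic solutions, see e.g.~\cite{S86}. Its proof is included for completeness.

\begin{observation}\label{obs:basic}
Suppose that a linear function is maximized over a bounded set $\{z\geq 0: Mz=d\}$, where $M$ has $k$ rows. Then every optimal solution is a convex combination of optimal solutions that have at most $k$ positive coordinates each.
\end{observation}

\begin{proof}
If an optimal $z$ has more than $k$ positive coordinates, then $Mu=0$ for some $u\neq 0$ supported on them. The line through $z$ in direction $u$ meets the feasible set in a segment with $z$ strictly between its endpoints. Both endpoints are optimal by linearity, and both have fewer positive coordinates than $z$. The claim follows by induction.
\end{proof}

The next lemma is the key step. It shows that no job needs to be split between two widths and that no job has slack.

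\begin{lemma}\label{lem:count}
Some optimal solution to $\LP(A)$ has exactly one positive variable among $x_{i1},\ldots,x_{im}$ for each $i\in\{1,\ldots,k\}$. Moreover, every optimal solution to $\LP(A)$ has $s=0$.
\end{lemma}

\begin{proof}
Suppose that $x_{i1}=\cdots=x_{im}=0$ for some $i$ in an optimal solution. Deleting these variables, the slack $s_i$ and the $i$-th equation leaves a feasible solution of value $f^*$ for the sequence $A$ without $j_i$. This contradicts the choice of $A$. Thus every optimal solution has a positive $x_{ih}$ for each of the $k$ indices $i$.

It follows that an optimal solution with at most $k$ positive variables has exactly one positive $x_{ih}$ for each $i$, and no positive slack. By Observation~\ref{obs:basic}, such solutions exist and every optimal solution is a convex combination of them. This gives both claims.
\end{proof}

\subsection{Synchronization}

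It remains to order the widths. If they increased from one job to the next, then the two jobs could trade work and create slack at no loss.

\begin{lemma}\label{lem:widths}
If $x_{ig}>0$ and $x_{i+1,h}>0$ in an optimal solution to $\LP(A)$, then $g\geq h$.
\end{lemma}

\begin{proof}
Suppose that $g<h$, and let $\varepsilon=\min\{x_{ig},x_{i+1,h}\}$. Subtract $\varepsilon$ from $x_{ig}$ and $x_{i+1,h}$, and add $\varepsilon$ to $x_{ih}$ and $x_{i+1,g}$. The matrix $x$ stays non-negative and keeps all its row and column sums. Hence $f(x)$ and the first term of each equation~\eqref{eq:constraint} are unchanged. The second term is unchanged in every equation but the $i$-th, since there it includes both of the rows $i$ and $i+1$ or neither. In the $i$-th equation it decreases by $\varepsilon/g-\varepsilon/h>0$. Adding this amount to $s_i$ gives an optimal solution with $s_i>0$, contrary to Lemma~\ref{lem:count}.
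\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the solution from the first part of Lemma~\ref{lem:count}, and let $x_{i,m_i}$ be its positive variable in row $i$. By Lemma~\ref{lem:widths}, $m\geq m_1\geq\cdots\geq m_k\geq 1$. Put $t_0=0$ and $t_i=t_{i-1}+x_{i,m_i}/m_i$. Let $\cS$ run each $j_i$ in $(0,t_i)$ on $\cP_{j_i}$ and in $(t_{i-1},t_i)$ on $\cM_1,\ldots,\cM_{m_i}$, and run each job outside $A$ entirely on its private processor.

Conditions~\ref{F1} and~\ref{F2} hold by construction. Since $s=0$, equation~\eqref{eq:constraint} reads
\[m_i(t_i-t_{i-1})+t_i=p_{j_i},\]
which is~\ref{F3}. So $\cS$ is feasible and synchronized, and
\[
\tct{\cS}=\sum_{i=1}^k m_i(t_i-t_{i-1})(w_{j_i}-\bar c_{m_i})=f(x)=f^*.
\]
By Lemma~\ref{lem:bound}, no feasible schedule has total weighted overlap greater than $f^*$. Hence $\cS$ is optimal.
\end{proof}

\section{Conclusions and Open Problems}

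Synchronization comes down to a count. Once the unnecessary jobs are left out, $k$ jobs give $k$ equations. Each job takes up one of the at most $k$ positive variables of a basic solution, so none remains for a second width or for a slack.

The synchronization theorem for the \emph{SP} mode~\cite{DK16} follows as well. A fixed assignment of jobs to shared processors separates the problem into $m$ instances with one shared processor each. Theorem~\ref{thm:main} applies to each of them, and it suffices to take the best of the finitely many assignments.

The proof gives no efficient way to find the sequence $A$. It therefore does not settle the computational complexity of the \emph{MP} problem, which is posed as an open question in~\cite{DK18} and, for $m=1$, in~\cite{DK17}.

\begin{thebibliography}{99}

\bibitem{BCLRY05}
O.~Beaumont, H.~Casanova, A.~Legrand, Y.~Robert, and Y.~Yang.
Scheduling divisible loads on star and tree networks: results and open problems.
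\emph{IEEE Transactions on Parallel and Distributed Systems}, 16(3):207--218, 2005.

\bibitem{BMRR06}
O.~Beaumont, L.~Marchal, V.~Rehn, and Y.~Robert.
FIFO scheduling of divisible loads with return messages under the one-port model.
In \emph{Heterogeneous Computing Workshop, Proceedings of IPDPS}, 2006.

\bibitem{DK16}
D.~Dereniowski and W.~Kubiak.
Shared multi-processor scheduling.
arXiv:1607.06021, 2016.

\bibitem{DK17}
D.~Dereniowski and W.~Kubiak.
Shared processor scheduling.
arXiv:1704.06361, 2017.

\bibitem{DK18}
D.~Dereniowski and W.~Kubiak.
Shared processor scheduling of multiprocessor jobs.
arXiv:1807.08011, 2018.

\bibitem{HK15}
B.~Hezarkhani and W.~Kubiak.
Decentralized subcontractor scheduling with divisible jobs.
\emph{Journal of Scheduling}, 18(5):497--511, 2015.

\bibitem{J55}
J.~R. Jackson.
Scheduling a production line to minimize maximum tardiness.
Research Report 43, Management Science Research Project, University of California, Los Angeles, 1955.

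\bibitem{LST90}
J.~K. Lenstra, D.~B. Shmoys, and \'E.~Tardos.
Approximation algorithms for scheduling unrelated parallel machines.
\emph{Mathematical Programming}, 46:259--271, 1990.

\bibitem{S86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
Wiley, 1986.

\bibitem{VA07}
G.~L. Vairaktarakis and T.~Aydinliyim.
Centralization versus competition in subcontracting operations.
Technical Memorandum 819, Case Western Reserve University, 2007.

\bibitem{V68}
A.~F. Veinott, Jr.
Extreme points of Leontief substitution systems.
\emph{Linear Algebra and its Applications}, 1:181--194, 1968.

\end{thebibliography}

\end{document}
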